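# The Interior of the Power Sphere in Long Optimal Gaussian Channel Codes: A Sharp Threshold at SNR 3

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under a maximum power constraint, codewords may lie anywhere inside the power sphere. This paper asks where an exactly optimal code places them. We consider the real single-user Gaussian channel with fixed signal-to-noise ratio (SNR) $\gamma$, average error probability, and large blocklength $n$. For $\gamma<3$, we prove that every optimal code of rate at most capacity lies entirely on the spherical shell. For $\gamma>3$ and rates tending to capacity, no optimal code does. Such a code has an empty annulus below the shell, and its interior codewords concentrate near a second shell of power $\gamma(\gamma-3)/(\gamma+1)$. Consequently, at any fixed error probability, the maximal code sizes under the maximum and equal power constraints are exactly equal for $\gamma<3$ and large $n$. For $\gamma>3$, their ratio is $1+\big(\frac{\gamma-1}{\gamma+1}\big)^{n+o(n)}$. We also show that the relative packing gain of the interior is exponentially small when the minimum distance is a fixed fraction, less than one, of the radius.

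**Index Terms**—Finite blocklength, Gaussian channel, maximum power constraint, spherical codes, sphere packing.

## I. Introduction

Low-latency communication has renewed interest in aspects of codebook design that do not affect capacity. One such aspect is the radial position of the codewords. Since Shannon [3], finite-blocklength analyses of the additive white Gaussian noise (AWGN) channel have mostly used spherical-shell codebooks. Volume-uniform random coding (VURC) [2] instead fills the whole ball. Bao, Xu, and You [1] extended VURC to multiple-access channels (MACs) and broadcast channels (BCs). They showed with concentric layers that the ball packs strictly more points than its shell, and they associated this advantage with rates above the kissing-number rate.

In this paper, we ask whether a code that exactly minimizes the error probability uses the interior, and if so, at which radii and with how many codewords.

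Let $M^*_{\rm ball}(n,\epsilon)$ and $M^*_{\rm sh}(n,\epsilon)$ be the largest code sizes with average error probability at most $\epsilon$ in the ball and on the shell. The classical comparison adds a coordinate and gives $M^*_{\rm ball}(n,\epsilon)\le M^*_{\rm sh}(n+1,\epsilon)$ [3, Sec. XIII], [4, Lem. 39]. The two logarithms agree up to $O(1)$ [4], [5], and Yavas, Kostina, and Effros [6] bounded the constant. Vazquez-Vilar [7] extended the Gaussian meta-converse to the ball. He also gave a two-dimensional example in which a codeword at the origin helps.

The closest result is due to Taricco [8], who proved that Shannon's cone-packing converse holds in the ball up to an exponentially small term. Together with his analysis of random spherical codes, this gives
$$M^*_{\rm ball}/M^*_{\rm sh}\le e^{0.577\ldots}+o(1),$$
where the exponent is Euler's constant.

Other work concerns ensembles or small codes. Font-Segura *et al.* [10] showed that inner shells can carry positive rate without reducing the optimal random-coding exponent. Dytso *et al.* [9] found that a single shell maximizes mutual information over the ball up to an SNR that tends to about $3.46$. For at most $n+1$ codewords, Mulgund [11] proved that the optimal code is a full-power regular simplex. Table I compares the results on code sizes.

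**Table I. Comparison with Related Works (fixed $\gamma$ and $\epsilon$, large $n$)**

| Paper | Consequence for $M^*_{\rm ball}/M^*_{\rm sh}$ |
|---|---|
| Polyanskiy *et al.* [4], Tan and Tomamichel [5] | Bounded |
| Yavas *et al.* [6] | At most an explicit SNR-dependent constant, up to $o(1)$ |
| Taricco [8] | At most $1.79$ |
| This paper | Exactly $1$ if $\gamma<3$, and $1+\big(\frac{\gamma-1}{\gamma+1}\big)^{n+o(n)}$ if $\gamma>3$ |

The earlier entries compare a converse with an achievability bound. Such a comparison does not locate individual codewords. We instead study the effect of moving one codeword, which requires no knowledge of the optimal error probability.

### A. Contributions

Our results are expressed through
$$\gamma_\circ\triangleq\frac{\gamma(\gamma-3)}{\gamma+1},\qquad\text{equivalently}\qquad(1+\gamma_\circ)(1+\gamma)=(\gamma-1)^2. \tag{1}$$
The following statements hold for fixed $\gamma$ and large $n$.

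*1) An empty annulus:* At every rate up to capacity, each codeword of an optimal code has power exactly $\gamma$ or at most $\gamma_\circ+o(1)$. Optimal codes at these rates are therefore spherical when $\gamma<3$.

*2) A second shell:* For $\gamma>3$ and rates tending to capacity, an optimal code has $(1+\gamma_\circ)^{n/2+o(n)}$ interior codewords. Almost all of them have power $\gamma_\circ+o(1)$.

*3) The size of the gain:* For $\gamma>3$ and fixed $\epsilon$, we find the exact exponent of $M^*_{\rm ball}-M^*_{\rm sh}$. We also give a non-asymptotic upper bound on the packing gain established in [1].

Section II presents the model, and Section III treats packing. Section IV states the main results, which Section V evaluates. Section VI concludes the paper, and the appendices contain the detailed proofs.

### B. Notation

Logarithms are natural, and $C(p)=\frac12\log(1+p)$. The closed ball and the sphere of radius $A$ in $\mathbb R^n$ are $\mathcal B_n(A)$ and $\mathcal S_n(A)$. The power of $x\in\mathbb R^n$ is $\|x\|^2/n$. The standard Gaussian density on $\mathbb R^n$ is $\varphi$, and $Q$ is the scalar Gaussian tail function. We write $t^+=\max\{t,0\}$ and $\bar t=1-t$. The symbol $e^{-\Omega(n)}$ denotes a quantity at most $e^{-\kappa n}$ for some $\kappa>0$ and all large $n$.

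## II. System Model

### A. Codebook and Decoder

The channel is $Y=x+Z$ with $Z\sim\mathcal N(0,I_n)$. Outside Section III, we set $A=\sqrt{n\gamma}$. A codebook $\mathcal C$ is a finite list of points of $\mathcal B_n(A)$, with repetitions allowed. Messages are equiprobable, and decoding is by minimum distance, which is maximum likelihood. The average error probability $\epsilon(\mathcal C)$ satisfies
$$S(\mathcal C)\triangleq|\mathcal C|\,(1-\epsilon(\mathcal C))=\int q_{\mathcal C}(y)\,dy,\qquad q_{\mathcal C}(y)\triangleq\max_{c\in\mathcal C}\varphi(y-c).$$

A codebook is *optimal* if it minimizes $\epsilon(\mathcal C)$ among codebooks of its size in the ball. We denote the minimum for size $M$ by $\epsilon^*_{\rm ball}(n,M)$, and the minimum over codebooks on the shell by $\epsilon^*_{\rm sh}(n,M)$. Both are attained by compactness.

### B. Stable Codebooks

Adding a point $x$ to a nonempty codebook $\mathcal D$ increases $S$ by the *gain*
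$$G_{\mathcal D}(x)=\int\big(\varphi(y-x)-q_{\mathcal D}(y)\big)^+dy .$$
For given $\mathcal D$ and $x$, define
$$L(z)\triangleq\log\frac{q_{\mathcal D}(x+z)}{\varphi(z)}=\max_{c\in\mathcal D}\Big\{\langle z,c-x\rangle-\tfrac12\|c-x\|^2\Big\}=\tfrac12\big(\|z\|^2-\operatorname{dist}(x+z,\mathcal D)^2\big). \tag{2}$$
This function is convex, and it is $2A$-Lipschitz when $x\in\mathcal B_n(A)$. We have
$$H_{\mathcal D}(x)\triangleq1-G_{\mathcal D}(x)=\int\min\{\varphi(y-x),q_{\mathcal D}(y)\}\,dy=\mathbb E\min\{1,e^{L(Z)}\}. \tag{3}$$

For $c\in\mathcal C$, let $\mathcal C\setminus c$ be the list with that entry removed, and put $g_c=G_{\mathcal C\setminus c}(c)$. A codebook with at least two codewords is *stable* if every $c\in\mathcal C$ maximizes $G_{\mathcal C\setminus c}$ over $\mathcal B_n(A)$. Equivalently, no relocation of a single codeword lowers the error probability. Every optimal codebook of size at least two is stable.

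## III. The Geometric Advantage over Spherical-Shell Codebooks

Let $N_{\rm ball}(n,A,d)$ and $N_{\rm sh}(n,A,d)$ be the largest sizes of subsets of $\mathcal B_n(A)$ and $\mathcal S_n(A)$ with minimum distance at least $d$. By [1, Lem. 1], $N_{\rm ball}>N_{\rm sh}$ for $d<A$. The next result shows that their ratio nevertheless tends to one whenever $nd^2/A^2\to\infty$. Its first step is a radial projection of the kind used by Cohn and Zhao [13].

We use the following cap bound [15]. If $U$ is uniform on $\mathcal S_n(1)$ and $\|v\|=1$, then
$$\Pr\{\langle U,v\rangle\ge t\}\le e^{-nt^2/2},\qquad t\ge0. \tag{4}$$

**Proposition 1.** *For $n\ge2$ and $0<d<A$,*
$$N_{\rm sh}(n,A,d)\ge\Big(1-16\,e^{-nd^2/(448A^2)}\Big)N_{\rm ball}(n,A,d).$$

*Proof:* Scale to $A=1$. Put $a=1-d^2$ and $N(r)=N_{\rm ball}(n,r,d)$. For unit vectors $u,v$ and $a\le s\le r\le1$,
$$\|ru-sv\|^2=(r-s)^2+rs\|u-v\|^2,\qquad(r-s)^2\le d^2(1-s)\le d^2(1-rs).$$
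Thus $\|ru-sv\|\ge d$ implies $\|u-v\|\ge d$. Projecting the points of norm at least $a$ onto the shell gives
$$N(1)\le N_{\rm sh}+N(a). \tag{5}$$

We may assume $e^{nd^2/448}>16$. Let $J=\lfloor\frac14e^{nd^2/448}\rfloor\ge\frac18e^{nd^2/448}$. Since $Je^{-n/98}<1$, (4) allows a greedy choice of $v_1,\dots,v_J$ with $\|v_i\|^2=7d^2/8$ and pairwise cosines at most $1/7$. Then $\|v_i-v_j\|^2\ge3d^2/2$ for $i\ne j$.

Rotate a maximum packing of $\mathcal B_n(a)$ at random, and keep the points $x$ with $|\langle x,v_i\rangle|\le d^2/16$ for all $i$. By (4), each point is discarded with probability at most $2Je^{-nd^2/448}\le\frac12$. Some rotation therefore keeps at least $N(a)/2$ points.

The superposed points $x+v_i$ have squared norm at most $a^2+d^2\le1$. Those with the same index $i$ are $d$-separated, and for $i\ne j$,
$$\|x+v_i-x'-v_j\|^2\ge\|v_i-v_j\|^2-d^2/2\ge d^2.$$
Hence $N(1)\ge JN(a)/2$. Substitution into (5) completes the proof. $\square$

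## IV. Main Results

In this section, we present three results: i) an annulus that stable codebooks avoid; ii) the inner shell that they contain above the threshold; and iii) the resulting gain in code size.

### A. The Empty Annulus

**Theorem 1.** *Fix $\gamma>0$ and $\delta>0$. Let $\mathcal C_n$ be stable codebooks of sizes $M_n\ge2$ with $\limsup\frac1n\log M_n\le C(\gamma)$. For all sufficiently large $n$, every $c\in\mathcal C_n$ satisfies*
$$\|c\|^2=n\gamma\qquad\text{or}\qquad\|c\|^2<n(\gamma_\circ+\delta).$$
*In particular, if $\gamma<3$, then for all large $n$ every optimal codebook of size $M_n$ lies on the shell, and $\epsilon^*_{\rm ball}(n,M_n)=\epsilon^*_{\rm sh}(n,M_n)$.*

*Proof:* There are three steps. First, stability forces every gain $g_c$ to be at least $e^{-o(n)}$. Second, a second-variation identity on the Voronoi cell excludes powers in $[\gamma-1,\gamma)$. Third, a codeword in the rest of the annulus can be improved by dilating it and adding a random orthogonal displacement. Appendix A gives the details. $\square$

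The theorem applies to every codeword, and its first alternative is an exact equality. It also covers low rates, because the proof never estimates the error probability of the code.

### B. The Inner Shell

**Theorem 2.** *Fix $\gamma>3$. Let $\mathcal C_n$ be stable codebooks of sizes $M_n$ with $\frac1n\log M_n\to C(\gamma)$. Then the number of codewords of $\mathcal C_n$ off the shell is*
$$\exp\{nC(\gamma_\circ)+o(n)\}.$$
*For each $\delta>0$, all but a fraction $e^{-\Omega(n)}$ of these have power within $\delta$ of $\gamma_\circ$. Moreover, $\epsilon^*_{\rm ball}(n,M_n)<\epsilon^*_{\rm sh}(n,M_n)$ for all large $n$.*

*Proof:* The upper bound follows from Theorem 1 and a volume count. If there were exponentially fewer interior codewords, some position in the ball would have gain exponentially close to one. Moving the least useful codeword there would contradict stability. Appendix B gives the details. $\square$

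The value $\gamma_\circ$ has a geometric explanation. Put $s_0=\sqrt{1+\gamma}$. A typical direction has cosine at most about $\sqrt\gamma/s_0$ with each of $e^{nC(\gamma)}$ shell codewords. A typical point of norm $s\sqrt n$ therefore has squared distance from them at least about $n$ times
$$s^2+\gamma-\frac{2s\gamma}{s_0}=1+(s_0-s)\Big(s_0-\frac2{s_0}-s\Big). \tag{6}$$
An inner codeword of power $p$ produces outputs with $s=\sqrt{1+p}$, at squared distance about $n$ from itself. The shell codewords do not capture these outputs when $s<s_0-2/s_0$, that is, when $p<\gamma_\circ$. Theorem 1 shows that no special arrangement in a stable codebook does better.

The threshold differs from the mutual-information threshold of [9]. For $3<\gamma<3.46$ and large $n$, the input that maximizes mutual information is supported on one shell, whereas optimal codes at rates tending to capacity are not.

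### C. The Gain in Code Size

**Theorem 3.** *Fix $\gamma>0$ and $\epsilon\in(0,1)$.*

1. *If $\gamma<3$, then $M^*_{\rm ball}(n,\epsilon)=M^*_{\rm sh}(n,\epsilon)$ for all sufficiently large $n$.*
2. *If $\gamma=3$, then $0\le M^*_{\rm ball}(n,\epsilon)-M^*_{\rm sh}(n,\epsilon)\le e^{o(n)}$.*
3. *If $\gamma>3$, then $M^*_{\rm ball}(n,\epsilon)-M^*_{\rm sh}(n,\epsilon)=e^{nC(\gamma_\circ)+o(n)}$. Equivalently,*
$$\frac{M^*_{\rm ball}(n,\epsilon)}{M^*_{\rm sh}(n,\epsilon)}=1+\Big(\frac{\gamma-1}{\gamma+1}\Big)^{n+o(n)}. \tag{7}$$

*Proof:* For the lower bound, we insert codewords one at a time into an optimal shell code. For the upper bound, we delete the interior codewords of an optimal code and restore the error constraint by expurgation. Appendix C gives the details. $\square$

At every fixed SNR, $\log M^*_{\rm ball}-\log M^*_{\rm sh}$ is thus exponentially small. The interior changes neither the fourth-order term of the optimal code size nor any later term of polynomial order.

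In the successive interference cancellation (SIC) analysis of [1], stage $j$ is replaced by a single-user Gaussian channel with an equivalent SNR $\varepsilon_j$. Theorem 3 applies to that model with $\gamma=\varepsilon_j$. Since $C(3)$ is one bit, the interior eventually enlarges the optimal code of a stage whose capacity exceeds one bit per channel use, and does not enlarge it below one bit. By comparison, the kissing-number rate is asymptotically below $0.41$ bit [12]. This conclusion concerns the stagewise Gaussian model only, and not jointly optimized MAC or BC codebooks.

## V. Numerical Evaluation

Table II evaluates (1) and (7), including the SNRs $10$ and $20$ used in [1]. The entries are limiting values. The theorems do not quantify the $o(n)$ terms at a given short blocklength.

**Table II. Inner Shell of Optimal Codes at Rates Tending to Capacity**

| $\gamma$ | $C(\gamma)$, bits | Inner power $\gamma_\circ$ | Inner rate $C(\gamma_\circ)$, bits | Base in (7) |
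|---|---|---|---|---|
| 2 | 0.792 | no inner shell | – | no gain |
| 4 | 1.161 | 0.80 | 0.424 | 0.600 |
| 10 | 1.730 | 6.36 | 1.440 | 0.818 |
| 20 | 2.196 | 16.19 | 2.052 | 0.905 |
| 100 | 3.329 | 96.04 | 3.300 | 0.980 |

The inner shell emerges from the origin at $\gamma=3$, or $4.77$ dB. The width of the annulus in power is $\gamma-\gamma_\circ=4\gamma/(\gamma+1)$, which approaches four times the noise power at high SNR.

## VI. Conclusion

For long codes on the real AWGN channel, SNR 3 separates two regimes. Below it, optimal codes are spherical at all rates up to capacity. Above it, optimal codes at rates tending to capacity contain a second shell of power $\gamma_\circ$, which accounts for the exact exponent of the gain over spherical codes. We have not decided whether the two code sizes are equal at $\gamma=3$, or whether further shells occur at the iterates of the map $\gamma\mapsto\gamma_\circ$. The thresholds for jointly optimized multiuser codes also remain open.

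## Appendix A: Proof of Theorem 1

Besides the exponential concentration of Gaussian norms, we use two standard facts.

*Gaussian isoperimetry* [16]. If $V$ is closed and $\Pr\{Z\notin V\}\le Q(a)$, then
$$\Pr\{\operatorname{dist}(Z,V)>s\}\le Q(a+s),\qquad s\ge0. \tag{8}$$
Letting $s\downarrow0$ shows that a polyhedron $V$ satisfies $\int_{\partial V}\varphi\ge\frac12\min\{\Pr\{Z\in V\},\Pr\{Z\notin V\}\}$.

*Volume bound.* Fix $R,v,w$ with $0<e^{2R}w<v$. If $Y\sim\mathcal N(0,vI_n)$ and $|\mathcal D|\le e^{nR}$, then, uniformly in $\mathcal D$,
$$\Pr\{\operatorname{dist}(Y,\mathcal D)^2\le nw\}\le e^{-\Omega(n)}. \tag{9}$$
Indeed, a ball of radius $\sqrt{nw}$ has volume at most $(2\pi ew)^{n/2}$. For any $\delta>0$, the density of $Y$ is at most $(2\pi ev)^{-n/2}e^{n\delta/2}$ outside an event of probability $e^{-\Omega(n)}$.

The lemmas below concern sequences indexed by $n$, and they hold equally along subsequences.

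### A. Gains of a Stable Codebook

The count in the next lemma is the usual strong-converse argument, as in [8, Lem. 4].

**Lemma 1.** *Under the hypotheses of Theorem 1, $\min_c g_c\ge e^{-o(n)}$. For each fixed $p\ge0$, at most $e^{nC(p)+o(n)}$ codewords have power at most $p$.*

*Proof:* The gain decreases as the codebook grows. Stability therefore gives
$$g_c\ge\max_{x\in\mathcal B_n(A)}G_{\mathcal C_n}(x)\qquad\text{for all }c\in\mathcal C_n. \tag{10}$$
Fix $\sigma\in(0,1)$, $\gamma'\in(\sigma^2\gamma,\gamma)$, and $w$ with $\sigma^2<w<(\gamma'+\sigma^2)/(1+\gamma)$. Let $X\sim\mathcal N(0,\gamma'I_n)$ be independent of $Z$, and form $L$ from $\mathcal C_n$ and $X$. By (2) and (9), with probability $1-o(1)$ we have $X\in\mathcal B_n(A)$ and $L(\sigma Z)\le-1$. The density of $\sigma Z$ is at most $\sigma^{-n}\varphi$. Hence the maximum in (10) is at least $\sigma^n(1-e^{-1})(1-o(1))$. Letting $\sigma\uparrow1$ proves the first claim.

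Let $V_c$ be the set of points strictly closer to $c$ than to every other entry of the codebook. These sets are disjoint, and
$$g_c\le\Pr\{c+Z\in V_c\},\qquad\sum_c\Pr\{c+Z\in V_c\}\le S(\mathcal C_n). \tag{11}$$
Fix $\delta'>0$ and let $\|c\|^2\le np$. Except with probability $e^{-\Omega(n)}\le g_c/2$, we have $\|Z\|^2\ge n(1-\delta')$ and $\|c+Z\|^2\le n(1+p+\delta')$. Therefore
$$g_c/2\le(2\pi e)^{-n/2}e^{n\delta'/2}\operatorname{vol}\Big(V_c\cap\mathcal B_n\big(\sqrt{n(1+p+\delta')}\big)\Big).$$
Summing over these codewords and letting $\delta'\downarrow0$ proves the second claim. $\square$

In the next two subsections, $\mathcal D$ is any nonempty codebook, and $x\in\mathcal B_n(A)$ satisfies
$$g\triangleq G_{\mathcal D}(x)\ge e^{-o(n)}. \tag{12}$$
Let $u_j$ be the distinct vectors $c-x$ with $c\in\mathcal D$, and let $d_j=\|u_j\|$. Put $V=\{L\le0\}$ and $\epsilon_x=\Pr\{Z\notin V\}$. Then
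$$g\le d_j\le2A,\qquad1-\epsilon_x\ge g,\qquad H_{\mathcal D}(x)\ge\epsilon_x\ge Q(A)=e^{-O(n)}. \tag{13}$$
The first inequality holds because the gain against one point at distance $d$ is $1-2Q(d/2)\le d$.

### B. Codewords Near the Shell

Variational conditions for signal sets are classical [14], and the first-order condition below is a centroid condition. We combine it with the trace of the second variation.

**Lemma 2.** *Suppose that (12) holds and $n(\gamma-1)\le\|x\|^2<n\gamma$. Then, for large $n$, $x$ is not a local maximizer of $G_{\mathcal D}$.*

*Proof:* Suppose that it is. The polyhedron $V$ contains $0$ in its interior. Each facet $F_j$ has outer normal $u_j/d_j$ and lies in a hyperplane at distance $d_j/2$ from $0$. Sums over $j$ below run over the facets.

For a unit vector $v$ and $t>0$, let $a_t(z)=e^{t\langle z,v\rangle-t^2/2}$. Since $G_{\mathcal D}(x+tv)=\int(a_t-e^L)^+\varphi$,
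$$G_{\mathcal D}(x+tv)-G_{\mathcal D}(x)=t\int_V\langle z,v\rangle\varphi+\frac{t^2}2\int_V(\langle z,v\rangle^2-1)\varphi+O(t^3)+R_t, \tag{14}$$
where $n$ is fixed and
$$R_t=\int|a_t-e^L|\;\mathbf 1\{L\text{ lies between }0\text{ and }\log a_t\}\,\varphi\ \ge0.$$
Near a compact subset of the relative interior of $F_j$, only $u_j$ attains the maximum in (2). Write $z=w+ts\,u_j/d_j$ there, with $w\in F_j$ and $s$ bounded. Then $L=tsd_j$ and $\log a_t=t\langle w,v\rangle+O(t^2)$. Integrating over $s$ and exhausting the facets by compact sets gives
$$\liminf_{t\downarrow0}\frac{R_t}{t^2}\ge\sum_j\frac1{2d_j}\int_{F_j}\langle z,v\rangle^2\varphi. \tag{15}$$

Local maximality, applied to $v$ and $-v$, forces the linear term in (14) to vanish. Summing the second-order condition over an orthonormal basis and using (15), we obtain
$$\int_Vz\,\varphi=0,\qquad\int_V(\|z\|^2-n)\varphi+\sum_j\frac1{d_j}\int_{F_j}\|z\|^2\varphi\le0.$$
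Let $\mu$ be the measure on $\partial V$ with density $\varphi/d_j$ on $F_j$, and let $u=u_j$ on $F_j$. Since $\nabla\varphi=-z\varphi$ and $\Delta\varphi=(\|z\|^2-n)\varphi$, the divergence theorem turns these conditions into
$$\int u\,d\mu=0,\qquad\int\|z\|^2d\mu\le\frac12\int\|u\|^2d\mu.$$
Now $\|u\|^2=\|x+u\|^2-\|x\|^2-2\langle x,u\rangle$ and $\|x+u\|\le A$. Hence
$$\int\|z\|^2d\mu\le\frac{A^2-\|x\|^2}2\,\mu(\partial V)\le\frac n2\,\mu(\partial V). \tag{16}$$

We show that $\mu$ is carried too far from $0$ for (16) to hold. Let $\varrho\in(0,\infty]$ be the distance from $0$ to $\partial V$ in a uniformly random direction, and let $\chi$ be the density of $\|Z\|$. Polar coordinates give
$$\sum_j\frac{d_j}2\int_{F_j\cap\{\|z\|^2\le3n/4\}}\varphi=\mathbb E\big[\varrho\,\chi(\varrho);\ \varrho^2\le3n/4\big].$$
By Stirling's formula, $r\chi(r)\le e^{-\Omega(n)}$ for $r^2\le3n/4$. The norm and direction of $Z$ are independent, so
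$$\Pr\{\varrho^2\le3n/4\}\,\Pr\{\|Z\|^2>3n/4\}\le\epsilon_x.$$
With (13), these bounds yield $\mu\{\|z\|^2\le3n/4\}\le g^{-2}e^{-\Omega(n)}\epsilon_x$.

On the other hand, isoperimetry and (13) give $\mu(\partial V)\ge g\epsilon_x/(4A)$. By (12), we conclude that $\int\|z\|^2d\mu\ge(\frac34-o(1))\,n\,\mu(\partial V)$. This contradicts (16). $\square$

### C. Codewords Deeper in the Annulus

**Lemma 3.** *Fix $\delta>0$. Suppose that (12) holds and $\|x\|^2=np$ with $\gamma_\circ+\delta\le p\le\gamma-1$. Then*
$$\min_{x'\in\mathcal B_n(A)}H_{\mathcal D}(x')\le e^{-\Omega(n)}H_{\mathcal D}(x).$$

*Proof:* **Step 1: A random relocation.** Choose coordinates so that $x=(m,0)\in\mathbb R\times\mathbb R^{n-1}$ with $m=\sqrt{np}$, and write vectors as $y=(y_1,\tilde y)$. Define
$$\tau=\sqrt{\frac{1+\gamma}{1+p}},\qquad b=\tau^2-1,\qquad\theta=\frac{\tau-1}8\Big[(n-2)(\tau+1)+\tau m^2-A^2\Big].$$
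We have $\tau^2\ge1+1/\gamma$. We also have $\tau\le2$. This is immediate if $\gamma\le3$, and otherwise (1) gives $\tau\le(\gamma+1)/(\gamma-1)<2$. The bracket in $\theta$ equals
$$n\Big[\sqrt{(1+p)(1+\gamma)}-(\gamma-1)\Big]-2(\tau+1),$$
so (1) gives $\theta=\Theta(n)$.

Let $X'=(\tau m,\sqrt b\,W)$ with $W\sim\mathcal N(0,I_{n-1})$. Since $\tau^2p+b=\gamma$, we have $X'\in\mathcal B_n(A)$ whenever $\|W\|^2\le n$. By Markov's inequality, this event has probability at least $1/n$. Thus
$$\min_{\mathcal B_n(A)}H_{\mathcal D}\le n\int\Psi,\qquad\Psi(y)\triangleq\mathbb E\min\{\varphi(y-X'),q_{\mathcal D}(y)\}. \tag{17}$$
We will compare $\Psi$ with
$$f(y)\triangleq\varphi(y-x)\min\big\{1,e^{(L(y-x)-\theta)/2}\big\}.$$

**Step 2: Scalar inequalities.** For $\ell\in[0,1]$, put
$$\xi=\ell\bar\ell b,\quad h=1+\bar\ell b,\quad k=\sqrt{\frac h{1+\xi}},\quad\lambda=k\ell,\quad\eta=\frac2{2+\xi},\quad\rho=\eta\ell\bar\ell.$$
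Here $k\ge1$. By continuity, every $\lambda\in[0,\frac12]$ arises from some $\ell$. For these values, we claim that
$$\log(1+\xi)\ge b\rho,\qquad\ell\bar\ell\ge\rho,\qquad\lambda\bar\lambda\le\tau\rho,\qquad\lambda-\ell\le(\tau-1)\rho. \tag{18}$$
The first inequality is $\log(1+\xi)\ge2\xi/(2+\xi)$, and the second follows from $\eta\le1$.

For the third, note that $h=\tau^2-\ell b\le\tau^2(1-\xi/4)$ and $(1-\xi/4)(1+\xi/2)^2\le1+\xi$. These give $k\le\eta\tau$, so $\lambda\bar\lambda\le k\ell\bar\ell\le\tau\rho$.

For the fourth, the identity $k^2-1=\bar\ell^{\,2}b/(1+\xi)$ reduces the claim to
$$\bar\ell(\tau+1)\le\eta(1+\xi)(k+1).$$
Clearly $\eta(1+\xi)\ge1\ge\bar\ell$. Since $\xi\le\min\{3\ell,3/4\}$, we also have $\eta^2(1+\xi)\ge1-\xi^2/4\ge\bar\ell$. Together with $h\ge\bar\ell\tau^2$, this gives $\eta(1+\xi)k\ge\bar\ell\tau$. Adding the two bounds proves (18).

**Step 3: Comparison on half-planes.** For a unit vector $\omega\in\mathbb R^{n-1}$, let $\Pi_\omega=\{(y_1,r\omega):r>0\}$. Fix $y'=(y_1',r'\omega)\in\Pi_\omega$, and let $c\in\mathcal D$ be nearest to $y'$. Then
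$$\Psi(y')\le\varphi(y'-c)^\ell\,\mathbb E\big[\varphi(y'-X')^{\bar\ell}\big].$$
Evaluate the Gaussian integral, minimize the resulting quadratic form over $y_1'$, and use $\ell+\bar\ell/h=k^{-2}$ and $h\ge1$. This gives
$$-2\log\big[(2\pi)^{n/2}\Psi(y')\big]\ge(n-2)\log h+\ell\bar\ell(\tau m-c_1)^2+\frac{r'^2}{k^2}-2\ell\langle\tilde y',\tilde c\rangle+\ell\|\tilde c\|^2.$$
At the point $y=(\bar\lambda m+\lambda c_1,\,r\omega)$ with $r=r'/k$, we have
$$-2\log\big[(2\pi)^{n/2}\varphi(y-x)^{\bar\lambda}\varphi(y-c)^\lambda\big]=\lambda\bar\lambda(m-c_1)^2+\frac{r'^2}{k^2}-2\ell\langle\tilde y',\tilde c\rangle+\lambda\|\tilde c\|^2.$$
Subtracting and applying (18), we obtain, for $\lambda\le\frac12$,
$$\begin{aligned}
2\log\frac{r^{n-2}\varphi(y-x)^{\bar\lambda}\varphi(y-c)^\lambda}{r'^{\,n-2}\,\Psi(y')}
&\ge(n-2)\log(1+\xi)+\ell\bar\ell(\tau m-c_1)^2-\lambda\bar\lambda(m-c_1)^2-(\lambda-\ell)\|\tilde c\|^2\\
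&\ge\rho\big[(n-2)b+(\tau m-c_1)^2-\tau(m-c_1)^2-(\tau-1)\|\tilde c\|^2\big]\\
&=\rho(\tau-1)\big[(n-2)(\tau+1)+\tau m^2-\|c\|^2\big]\\
&\ge8\rho\theta\ \ge\ 2\lambda\theta.
\end{aligned}$$
The last step uses $\rho\ge\lambda\bar\lambda/\tau\ge\lambda/4$.

Now define on $\Pi_\omega\times[0,\frac12]$ the function
$$F(y,\lambda)=(n-2)\log r+\log\varphi(y-x)+\lambda\Big(\log\frac{\varphi(y-c)}{\varphi(y-x)}-\theta\Big).$$
We have shown that $\sup_yF(y,\lambda)\ge\log[r'^{\,n-2}\Psi(y')]$ for every $\lambda$. The function $F$ is continuous, concave in $y$, and affine in $\lambda$. Both domains are convex and the second is compact, so the minimax theorem [17] gives $\sup_y\min_\lambda F=\min_\lambda\sup_yF$. Since $\varphi(y-c)\le q_{\mathcal D}(y)$, we also have $\min_\lambda F\le\log[r^{n-2}f(y)]$. As $y'$ was arbitrary,
$$\sup_{\Pi_\omega}r^{n-2}\Psi\le\sup_{\Pi_\omega}r^{n-2}f. \tag{19}$$

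**Step 4: From suprema to integrals.** For large $n$, $\log f$ is $2n$-Lipschitz on $\mathcal B_n(n+1)$, and $r^{n-2}f\le e^{-n^2/4}$ outside $\mathcal B_n(n)$. For a point of $\Pi_\omega\cap\mathcal B_n(n)$, average over the square $[y_1,y_1+\frac1n]\times[r,r+\frac1n]$. This yields
$$\sup_{\Pi_\omega}r^{n-2}f\le e^3n^2\iint_{\Pi_\omega}r^{n-2}f\,dr\,dy_1+e^{-n^2/4}.$$
The half-disc $\Pi_\omega\cap\mathcal B_n(n)$ has area at most $2n^2$, and the surface areas of unit spheres are bounded uniformly in the dimension. Moreover,
$$\int_{\|y\|>n}\Psi\le\Pr\{\|X'+Z\|>n\}\le e^{-\Omega(n^2)}.$$
Integrating (19) over $\omega$, with $dy=r^{n-2}dr\,dy_1\,d\omega$, therefore gives
$$\int\Psi\le2e^3n^4\int f+e^{-\Omega(n^2)}. \tag{20}$$

**Step 5: Bounding $\int f$.** Writing $L=L(Z)$, we have
$$\int f\le e^{-\theta/2}\,\mathbb E\big[e^{L/2};L\le0\big]+e^{-\theta/4}\epsilon_x+\Pr\{L>\theta/2\}. \tag{21}$$
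For the last term, write $\epsilon_x=Q(a)$. By (12) and (13), $a\ge-o(\sqrt n)$. The event $L>\theta/2$ implies $\operatorname{dist}(Z,V)>s$, where $s=\theta/(4A)=\Theta(\sqrt n)$. By (8),
$$\Pr\{L>\theta/2\}\le Q(a+s)\le e^{-as-s^2/2}Q(a)\le e^{-\Omega(n)}\epsilon_x.$$

For the first term, let $u(z)$ be the vector $u_j$ of least index that attains the maximum in (2). It is a subgradient of the convex function $L$. For each $t\ge0$, the map $T_tz=z+tu(z)$ is therefore injective. It is a translation on each of finitely many pieces, so it preserves volume. Hence
$$\int\varphi(T_tz)\,\mathbf 1\{L(T_tz)>0\}\,dz\le\epsilon_x. \tag{22}$$
Suppose that $-n^2\le L(z)\le0$, and put $t_0=-L(z)/\|u(z)\|^2\le n^2/g^2$. For $t_0<t\le t_0+1/(4A^2)$ and large $n$, we have $L(T_tz)>0$ and
$$\log\frac{\varphi(T_tz)}{\varphi(z)}=\frac{\|u(z)\|^2}2\big[t_0^2-t-(t-t_0)^2\big]\ge\frac{L(z)}2-1.$$
Integrating (22) over $0\le t\le n^2/g^2+1$ now gives
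$$\mathbb E\big[e^{L/2};L\le0\big]\le4eA^2\big(n^2/g^2+1\big)\epsilon_x+e^{-n^2/2}\le e^{o(n)}\epsilon_x.$$
Thus (21) is at most $e^{-\Omega(n)}\epsilon_x$. Combining this with (13), (17), and (20) proves the lemma. $\square$

### D. Completion of the Proof

Suppose that, for infinitely many $n$, some $x\in\mathcal C_n$ has power in $[\gamma_\circ+\delta,\gamma)$. Put $\mathcal D=\mathcal C_n\setminus x$. Lemma 1 gives (12). Along a subsequence, either Lemma 2 or Lemma 3 applies, and each contradicts stability. If $\gamma<3$, then $\gamma_\circ<0$, and choosing $\delta<|\gamma_\circ|$ leaves only the shell. This proves Theorem 1. $\square$

## Appendix B: Proof of Theorem 2

### A. Inserting an Interior Codeword

**Lemma 4.** *Let $\gamma>3$ and $0<p'<\gamma_\circ$. There is $\kappa>0$ such that the following holds for all large $n$. If $\mathcal D$ consists of at most $e^{n(C(\gamma)+\kappa)}$ shell points and at most $e^{nC(p')}$ further points, then some $x\in\mathcal B_n(A)$ satisfies $H_{\mathcal D}(x)\le e^{-\kappa n}$.*

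*Proof:* Fix $p\in(p',\gamma_\circ)$, and put $s=\sqrt{1+p}$ and $s_0=\sqrt{1+\gamma}$. By (1), $s<s_0-2/s_0$. By (6), we can then choose $t\in(\sqrt\gamma/s_0,1)$ and $w>1$ such that
$$s^2+\gamma-2s\sqrt\gamma\,t>w,\qquad(1+p')w<1+p. \tag{23}$$
Let $X\sim\mathcal N(0,pI_n)$ be independent of $Z$, and put $Y=X+Z$. The direction of $Y$ is uniform. A cap with cosine $t$ has measure $(1-t^2)^{n/2}e^{o(n)}$ [3], and $(1-t^2)(1+\gamma)<1$. For small $\kappa$, the union bound shows that $Y$ has cosine below $t$ with all the shell points, except with probability $e^{-\Omega(n)}$.

Since $\|Y\|/\sqrt n$ concentrates at $s$, the first condition in (23) keeps these points at squared distance at least $nw$ from $Y$. The second condition and (9) do the same for the further points. Also, $\|Z\|^2\le n(1+w)/2$ except with probability $e^{-\Omega(n)}$. Thus (2) gives $L(Z)\le-n(w-1)/4$ outside an event of exponentially small probability.

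By (3), $\mathbb E H_{\mathcal D}(X)\le e^{-\Omega(n)}$ uniformly in $\mathcal D$. Since $\Pr\{X\in\mathcal B_n(A)\}\to1$, the claim follows after decreasing $\kappa$. $\square$

### B. Counting the Interior Codewords

Theorem 1 and Lemma 1 bound the number of interior codewords by $e^{nC(\gamma_\circ)+o(n)}$.

Suppose that along a subsequence this number is at most $e^{nC(p')}$, with $0<p'<\gamma_\circ$. By (11), some codeword has $g_c\le1-\epsilon(\mathcal C_n)$. Then (10) gives $H_{\mathcal C_n}(x)\ge\epsilon(\mathcal C_n)$ throughout the ball, and Lemma 4 implies $\epsilon(\mathcal C_n)\le e^{-\kappa n}$.

Use the same code and decoder with noise variance $\sigma^2\in(1,2)$. By the Cauchy–Schwarz inequality, the error probability is at most
$$e^{-\kappa n/2}\,[\sigma^2(2-\sigma^2)]^{-n/4},$$
which tends to zero when $\sigma$ is close to one. The rate tends to $C(\gamma)>C(\gamma/\sigma^2)$, contradicting the converse to the coding theorem. This proves the lower bound.

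For $0<\delta<\gamma_\circ$, Lemma 1 allows at most $e^{nC(\gamma_\circ-\delta)+o(n)}$ codewords of power at most $\gamma_\circ-\delta$. Together with Theorem 1, this proves the concentration statement. Finally, if $\epsilon^*_{\rm ball}(n,M_n)=\epsilon^*_{\rm sh}(n,M_n)$ along a subsequence, the best shell codes would be stable codebooks with no interior codewords. This has just been excluded. $\square$

## Appendix C: Proof of Theorem 3

The coding theorem and its strong converse give $\frac1n\log M^*_{\rm ball}(n,\epsilon)\to C(\gamma)$ [3], [4]. Theorem 1 therefore applies to optimal codebooks of this size, which proves part 1.

For the remaining parts, define the surplus $\Sigma(\mathcal C)=S(\mathcal C)-(1-\epsilon)|\mathcal C|$. It is nonnegative exactly when $\epsilon(\mathcal C)\le\epsilon$. Removing a codeword $c$ changes it by $1-\epsilon-g_c$.

### A. Upper Bound

Let $\gamma\ge3$, and take an optimal codebook of size $M^*_{\rm ball}$. By Theorem 1 and Lemma 1, it has $N\le e^{nC(\gamma_\circ)+o(n)}$ interior codewords. Deleting them leaves a shell code with surplus at least $-\epsilon N$.

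Suppose that the current codebook $\mathcal C$ has negative surplus. The inequalities (11) hold for every codebook. Hence, for some $c\in\mathcal C$, the function $L$ formed from $\mathcal C\setminus c$ and $c$ satisfies $\Pr\{L(Z)<0\}\le1-\epsilon$. Write $1-\epsilon=Q(a)$. Applying (8) to the set $\{L\ge0\}$ gives $\Pr\{L(Z)<-1\}\le Q(a+\frac1{2A})$. Therefore
$$g_c=\mathbb E\big(1-e^{L(Z)}\big)^+\le(1-e^{-1})\,Q(a)+e^{-1}Q\Big(a+\frac1{2A}\Big)\le1-\epsilon-\frac{\kappa_0}{\sqrt n},$$
where $\kappa_0>0$ depends only on $\gamma$ and $\epsilon$.

Removing this codeword raises the surplus by at least $\kappa_0/\sqrt n$. After at most $\lceil\epsilon N\sqrt n/\kappa_0\rceil$ such removals, the surplus is nonnegative. Thus
$$M^*_{\rm ball}-M^*_{\rm sh}\le e^{nC(\gamma_\circ)+o(n)}.$$
Since $\gamma_\circ=0$ at $\gamma=3$, this also proves part 2.

### B. Lower Bound

Let $\gamma>3$ and $0<p'<\gamma_\circ$. Start from a shell code of size $M^*_{\rm sh}\le e^{nC(\gamma)+o(n)}$ with nonnegative surplus. By Lemma 4, we can add $\lfloor e^{nC(p')}\rfloor$ points successively, each with gain at least $1-e^{-\kappa n}\ge1-\epsilon$. The surplus remains nonnegative, so
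$$M^*_{\rm ball}-M^*_{\rm sh}\ge\lfloor e^{nC(p')}\rfloor$$
for large $n$. Letting $p'\uparrow\gamma_\circ$ gives the matching exponent. Finally, $M^*_{\rm sh}=e^{nC(\gamma)+o(n)}$, and (1) gives $e^{C(\gamma_\circ)-C(\gamma)}=(\gamma-1)/(\gamma+1)$. This proves (7). $\square$
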